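\documentclass[11pt]{article}

\title{\Large\bf Learning in geodesic spaces without curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\rm{(\arabic*)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}

\begin{document}

\maketitle
\begin{abstract}
This paper identifies the geometric assumption needed to learn with geodesically convex or expconcave losses. We show that curvature bounds, reference measures and Lipschitz conditions can be replaced by a single combinatorial quantity, the Helly dimension $h$ of the decision space. Over any class of compact geodesic spaces that is closed under taking sublevel sets, the minimax excess risk is of order $h/n$ for bounded expconcave losses and $\sqrt{h/n}$ for bounded convex losses, and sublinear adversarial regret is possible if and only if $h$ is finite. The Helly dimension is at most $p$ under the measure contraction property \textsc{mcp}$(\kappa,p)$, and in every uniquely geodesic space of topological dimension $p$.
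\end{abstract}

%------------------
\section{Introduction}
On a convex body of $\R^p$, exponential weights achieve a regret of order $p\ln n$ against any sequence of expconcave losses~\citep{Cov91,BluKal99,HazAgaKal07}. This bound involves neither the shape of the body nor a Lipschitz constant. \citet{Par21} carried it over to geodesic spaces under a synthetic lower bound $\kappa$ on the Ricci curvature, the measure contraction property \textsc{mcp}$(\kappa,p)$, and deduced an excess risk of order $(p\ln n)/n$ for independent data. Curvature enters his argument through the volume of contracted sets. For $\kappa<0$ it produces an additional term, which grows linearly with the radius of a hyperbolic ball. In this paper, we ask which property of the decision space is actually responsible for learnability.

The answer is Helly's theorem. Say that a space has Helly dimension at most $h$ if finitely many convex constraints can be satisfied as soon as any $h+1$ of them can. Under this assumption alone, we construct an estimator whose excess risk is at most
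\[\left(B+\frac1\beta\right)\frac{h+1}{n+1}\]
for $\beta$-expconcave losses with values in $[0,B]$. We also obtain logarithmic regret when the losses arrive in random order or come from a known finite set, and regret $O(n^{h/(h+1)})$, up to a logarithm, against an unrestricted adversary. Conversely, consider any class of spaces that is closed under taking sublevel sets, such as the compact convex subsets of a given space. Our statistical rates are optimal over the class, up to universal constants, and learning is impossible if its Helly dimension is unbounded. In particular, online and statistical learnability are equivalent for such classes, whereas they differ in binary classification~\citep{Lit88,BenPalSha09}.

The curvature-free guarantees we know of rely on the metric. On Hadamard manifolds, implicit and regularized methods have regret $O(\sqrt n)$ for Lipschitz convex losses, and $O(\ln n)$ for Lipschitz strongly convex ones~\citep{RouMarPok25,HuQiuXu26}; see \citet{WanShi26} for gradient methods. Fast statistical rates are known for barycenters under curvature assumptions~\citep{GouParRigStr23,BouBruStr26}. For expconcave losses in $\R^p$, the proofs of fast rates use linear algebra or covering numbers~\citep{KorLev15,Meh17,PucZhi23}. Neither tool is available here, since already the trees of diameter one have unbounded covering numbers.

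From a technical point of view, our results rest on two arguments. The first writes an expconcave loss as an average of hinge functions with a random threshold. The influence of an observation is then bounded by the probability that the estimator sits exactly on its hinge, and at most $h$ observations can be in this position. The second is an induction on the Helly dimension, which bounds the number of times an adversary can force a mistake.

Several ingredients are borrowed. Counting active constraints is the basis of sampling bounds for generalized linear programs and of the scenario approach~\citep{Ame94,GarWel01,CalCam05,GarCam22}, and is akin to the exact fit property of regression quantiles~\citep{KoeBas78}. Mixtures of thresholded losses appear in \citet{Sch89}. A dual Helly number, together with the VC dimension, governs proper classification~\citep{BouHanMorZhi20}. We pass from mistakes to regret as in \citet{Lit88} and \citet{BenPalSha09}.

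Section \ref{sec:prelim} sets up the learning problems and the geometric notions. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

%------------------
\section{Preliminaries}
\label{sec:prelim}
\subsection{Online optimization and statistical learning}
Let $M$ be a compact metric space and $\mathcal L$ a set of continuous losses $M\to\R$. In the online problem, a player who knows $M$, $\mathcal L$ and the horizon $n$ picks $x_t\in M$ at round $t$, and then observes $\ell_t\in\mathcal L$. The regret is
\[R_n:=\sum_{t=1}^n\ell_t(x_t)-\min_{x\in M}\sum_{t=1}^n\ell_t(x).\]
In the statistical problem, $\ell,\ell_1,\dots,\ell_n$ are independent random elements of $\mathcal L$ with the same unknown distribution. An estimator $\hat x_n\in M$ is a measurable function of $\ell_1,\dots,\ell_n$ and of independent auxiliary randomness. Its excess risk is
\[\mathcal E(\hat x_n):=\sup_{x\in M}\esp[\ell(\hat x_n)-\ell(x)].\]
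All the selections made in the statistical problem are from nonempty compact sets that depend measurably on the data, and we take them to be measurable~\citep[Theorems 18.13 and 18.19]{AliBor06}.

\subsection{Geodesic spaces and convexity}
A geodesic is a path $\gamma:[0,1]\to M$ such that $d(\gamma(s),\gamma(t))=|t-s|\,d(\gamma(0),\gamma(1))$ for all $s,t$. Throughout the paper, $(M,d)$ is a compact geodesic space, meaning that any two points are joined by at least one geodesic.

\begin{defi}
A function $f:M\to\R$ is convex if $f\circ\gamma$ is convex for every geodesic $\gamma$, concave if $-f$ is convex, and $\beta$-expconcave, for $\beta>0$, if $e^{-\beta f}$ is concave. We denote by $\CC$ the set of continuous convex functions. A sublevel set is a nonempty set of the form $\{f\le c\}$ with $f\in\CC$. It is solid if it can be written in this way with $c>\min f$.
\end{defi}

The set $\CC$ contains the constants and the continuous expconcave functions. It is closed under sums, finite maxima and multiplication by nonnegative scalars. A sublevel set contains every geodesic between two of its points, so it is itself a compact geodesic space. The next lemma provides substitutes for barycenters and for strongly convex regularizers.

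\begin{lem}
\label{lem:basic}
\begin{enumerate}
\item Given $y_1,\dots,y_k\in M$ and a probability vector $w$, there exists $\bar y\in M$, called a mean, such that $f(\bar y)\le\sum_iw_if(y_i)$ for all $f\in\CC$.
\item There exists $\Omega\in\CC$, with values in $[0,1]$, that has the following property. If $F\in\CC$, $\eta>0$, and both $x$ and $y$ minimize $F+\eta\Omega$ over the same sublevel set, then $f(x)=f(y)$ for all $f\in\CC$.
\end{enumerate}
\end{lem}

We fix such a function $\Omega$. In a space of nonpositive curvature, that is, a CAT$(0)$ space~\citep{BriHaf99}, one can take $\Omega=d^2(x_0,\cdot)/\mathrm{diam}(M)^2$.

\subsection{The Helly dimension}
A family of functions is called feasible on a set $K$ if all its members are nonpositive at some common point of $K$.

\begin{defi}
The Helly dimension $h(M)$ is the least integer $h\ge0$ such that every finite subfamily of $\CC$ that is infeasible on $M$ contains an infeasible subfamily with at most $h+1$ members. If there is no such integer, $h(M):=+\infty$.
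\end{defi}

\begin{exm}
\label{exm:helly}
\normalfont
\begin{enumerate}
\item Suppose that $M$ is uniquely geodesic and has covering dimension $p$. By \citet[Theorem 1.1]{Iva14}, finitely many convex subsets of $M$ have a common point as soon as any $p+1$ of them do. Hence $h(M)\le p$. This covers compact CAT$(0)$ and Busemann spaces, and compact convex subsets of an open hemisphere.
\item A closed ball in a Hadamard manifold of dimension $p$ has $h(M)=p$. Indeed, take $y_0,\dots,y_p$ at distance $r$ from its center $x$, in directions that form a regular simplex. Then $x$ minimizes $\sum_id(\cdot,y_i)$, while any $p$ of these distances have a common descent direction at $x$. For small $\e>0$, the functions $d(\cdot,y_i)-r+\e$ therefore form a minimal infeasible family.
\end{enumerate}
\end{exm}

We will use the following standard consequence of the definition~\citep[compare][]{Ame94,CalCam05}.

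\begin{lem}
\label{lem:basis}
Let $F\in\CC$ and let $(f_i)_{i\in I}$ be a finite family in $\CC$. If $x$ minimizes $F$ subject to $f_i\le0$ for all $i\in I$, then there exists $J\subset I$, with $|J|\le h(M)$, such that $x$ minimizes $F$ subject to $f_i\le 0$ for all $i\in J$.
\end{lem}

\subsection{Relation to the measure contraction property}
For $x\in M$, $\e\in(0,1)$ and a compact set $A\subset M$, let $A^\e_x$ be the set of points $\gamma(\e)$, where $\gamma$ ranges over the geodesics from $x$ to a point of $A$. Let $m$ be a probability measure with full support. Since $M$ is bounded, the property \textsc{mcp}$(\kappa,p)$ of \citet{Oht07}, which is the curvature assumption of \citet{Par21}, provides a constant $c>0$ such that
\begin{equation}
\label{eq:mcp}
m(A^\e_x)\ge c\,\e^p\,m(A)\qquad\mbox{for all }x,\ \e\mbox{ and }A.
\end{equation}
The following statement, proved in the Appendix, shows that a bound on the Helly dimension is a weaker requirement.

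\begin{pro}
\label{pro:mcp}
If \eqref{eq:mcp} holds, then $h(M)\le p$.
\end{pro}

%------------------
\section{Results}
\label{sec:results}
In paragraphs \ref{subsec:regret} to \ref{subsec:risk}, the only assumption on the compact geodesic space $M$ is the following.
\begin{enumerate}[label=(H),leftmargin=*]
\item\label{H} \textbf{Finite Helly dimension}\\
There exists an integer $h\ge1$ such that $h(M)\le h$.
\end{enumerate}
The losses are continuous, but no modulus of continuity is imposed.

\subsection{Regret bounds}
\label{subsec:regret}

\begin{thm}
\label{thm:regret}
Assume {\normalfont\ref{H}} and let $n\ge3$.
\begin{enumerate}
\item If every $\ell\in\mathcal L$ is $\beta$-expconcave, there is a deterministic strategy such that, for every sequence of losses,
\[R_n\le\frac{12(h+1)^2}{\beta}\,n\left(\frac{\ln n}{n}\right)^{\frac1{h+1}}.\]
\item If every $\ell\in\mathcal L$ is convex and $[0,1]$-valued, there is a deterministic strategy such that, for every sequence of losses,
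\[R_n\le12(h+1)\,n\left(\frac{\ln n}{n}\right)^{\frac1{h+2}}.\]
\end{enumerate}
\end{thm}

These bounds are uniform over all spaces of a given Helly dimension, and statement (1) does not require a bound on the losses. We do not claim that the exponents are optimal, and the strategies are not computationally efficient. On a fixed space satisfying his assumptions, the bounds of \citet{Par21} grow more slowly with $n$. Logarithmic regret is recovered under \ref{H} alone when the set of losses is finite, at a cost that is logarithmic in its size.

\begin{pro}
\label{pro:finite}
Assume {\normalfont\ref{H}}. If $\mathcal L$ is a finite set of $\beta$-expconcave losses, there is a deterministic strategy such that, for every sequence of losses,
\[R_n\le\frac h\beta\Bigl(1+\ln(1+2n|\mathcal L|)\Bigr).\]
\end{pro}

\subsection{The {\normalfont\textsc{rtl}} forecaster}
We now introduce an explicit method, the Randomly Thresholded Leader (\textsc{rtl}). We write $u_+:=\max\{u,0\}$.

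\begin{defi}
Suppose that the losses are $\beta$-expconcave and $[0,B]$-valued, and let $\eta>0$. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,\beta B]$, and set $S_i:=(U_i)_+$. For a finite set $I$ of indices, define
\begin{equation}
\label{eq:rtl}
X_I\in\underset{x\in M}{\arg\min}\left\{\eta\,\Omega(x)+\sum_{i\in I}\left(1-e^{S_i-\beta\ell_i(x)}\right)_+\right\}.
\end{equation}
The \textsc{rtl} forecaster is $x_t:=X_{\{1,\dots,t-1\}}$ and the \textsc{rtl} estimator is $\hat x_n:=X_{\{1,\dots,n\}}$.
\end{defi}

The objective in \eqref{eq:rtl} is convex and does not depend on $h$. The term $\eta\Omega$ only breaks ties, and $\eta$ may be arbitrarily small. The main property of the method is a leave-one-out inequality.

\begin{thm}
\label{thm:loo}
Assume {\normalfont\ref{H}}. For any fixed $\beta$-expconcave losses $\ell_1,\dots,\ell_n$ with values in $[0,B]$,
\[\sum_{i=1}^n\esp\bigl[\ell_i(X_{\{1,\dots,n\}\setminus\{i\}})\bigr]-\min_{x\in M}\sum_{i=1}^n\ell_i(x)\le\left(B+\frac1\beta\right)(h+\eta).\]
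\end{thm}

\begin{cor}
\label{cor:order}
If the losses of Theorem \ref{thm:loo} are presented in a uniformly random order, the \textsc{rtl} forecaster satisfies
\[\esp[R_n]\le\left(B+\frac1\beta\right)(h+\eta)(1+\ln n).\]
\end{cor}

\subsection{Excess risk bounds}
\label{subsec:risk}

\begin{thm}
\label{thm:risk}
Assume {\normalfont\ref{H}}, and let $n\ge1$ and $\eta>0$.
\begin{enumerate}
\item If every $\ell\in\mathcal L$ is $\beta$-expconcave and $[0,B]$-valued, the \textsc{rtl} estimator satisfies
\[\mathcal E(\hat x_n)\le\left(B+\frac1\beta\right)\frac{h+\eta}{n+1}.\]
\item If every $\ell\in\mathcal L$ is convex and $[0,1]$-valued, there is an estimator with
\[\mathcal E(\hat x_n)\le\sqrt{\frac{h+\eta}{2(n+1)}}+\frac{h+\eta}{n+1}.\]
\item If every $\ell\in\mathcal L$ is $\beta$-expconcave, with no bound on its values, there is an estimator with
\[\mathcal E(\hat x_n)\le\frac{(h+1)\bigl(2+\ln(n+2)\bigr)}{\beta(n+1)}.\]
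\end{enumerate}
\end{thm}

By Proposition \ref{pro:mcp}, statement (3) recovers on compact spaces the rate of \citet[Corollary 3.7]{Par21}, without its curvature term and without its assumptions on barycenters. For bounded losses, statement (1) also removes the logarithm.

\begin{rem}
\normalfont
These bounds cannot be obtained from uniform convergence, as a variant of an example of \citet{ShaShaSreSri10} shows. Let $M$ consist of $k$ unit segments glued at one endpoint $o$, so that $h(M)=1$. Let $\ell$ be the squared distance to a random subtree that contains $o$ and includes each segment independently with probability $1/2$. If $k\gg2^n$, then with high probability some leaf has zero empirical loss. Its risk is $1/2$, while the risk of $o$ is zero.
\end{rem}

\subsection{A characterization of learnability}
\begin{defi}
A class $\mathfrak M$ of compact geodesic spaces is hereditary if it contains the solid sublevel sets of each of its members. We set $h(\mathfrak M):=\sup_{M\in\mathfrak M}h(M)$.
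\end{defi}

Examples are the convex bodies of $\R^p$, the compact convex subsets of a given geodesic space, the compact CAT$(0)$ spaces of dimension at most $p$, and the compact spaces that carry a measure satisfying \textsc{mcp}$(\kappa,p)$. Adding a bound on the diameter preserves heredity.

For $\beta\in(0,1]$, let $\mathcal L_\beta(M)$ be the set of continuous $\beta$-expconcave functions $M\to[0,1]$, and let $\mathcal L_0(M)$ be the set of continuous convex ones. Taking $\mathcal L=\mathcal L_\beta(M)$, define
\[\mathcal E^*_n:=\sup_{M\in\mathfrak M}\ \inf_{\text{estimators}}\ \sup_{\text{distributions}}\mathcal E(\hat x_n),\qquad
R^*_n:=\sup_{M\in\mathfrak M}\ \inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_n}R_n.\]

\begin{thm}
\label{thm:minimax}
Let $\mathfrak M$ be hereditary, with $h:=h(\mathfrak M)\in[1,+\infty]$. For $\beta\in[0,1]$ and $n\ge1$, set
\[r_n:=\min\left\{1,\ \sqrt{\frac hn},\ \frac{h}{\beta n}\right\},\]
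with the convention $h/0=+\infty$. Then
\[\frac{r_n}{216}\le\mathcal E^*_n\le2r_n\qquad\mbox{and}\qquad R^*_n\ge\frac{n\,r_n}{216}.\]
\end{thm}

Theorems \ref{thm:regret} and \ref{thm:minimax} together give the announced characterization.

\begin{cor}
\label{cor:char}
In the setting of Theorem \ref{thm:minimax}, the following are equivalent.
\begin{enumerate}
\item $h(\mathfrak M)<+\infty$.
\item $R^*_n=o(n)$.
\item $\mathcal E^*_n\to0$.
\item $\mathcal E^*_n=O(1/n)$ if $\beta>0$, and $\mathcal E^*_n=O(1/\sqrt n)$ if $\beta=0$.
\end{enumerate}
\end{cor}

Thus every hereditary assumption on the decision space that yields a uniform learning guarantee implies \ref{H}. Heredity is used because the hard instances are built on sublevel sets of a space, rather than on the space itself.

\subsection{Example: Tree space and Wasserstein space}
The space of rooted phylogenetic trees with $k\ge3$ leaves is a locally compact CAT$(0)$ space of dimension $k-2$~\citep{BilHolVog01}. Its geodesics branch, so it has no lower curvature bound in the sense of Alexandrov. Let $M$ be a compact convex subset of diameter $D$. An observation that determines a tree only in part, for instance through its topology, can be modeled as a nonempty closed convex set $C\subset M$, with loss $d^2(\cdot,C)$. This loss is not strongly convex in general. It is $1/(2D^2)$-expconcave, because $d(\cdot,C)$ is convex and $u\mapsto e^{-u^2/2D^2}$ is concave and decreasing on $[0,D]$. Theorem \ref{thm:risk} with $\eta=1$ gives
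\[\mathcal E(\hat x_n)\le\frac{3D^2(k-1)}{n+1}.\]
The same bound holds in any Hadamard manifold of dimension $p$, with $p+1$ in place of $k-1$, however negative the curvature.

In the other direction, the map $(a_1\le\dots\le a_k)\mapsto\frac1k\sum_i\delta_{a_i}$ shows that the $2$-Wasserstein space over $\R$ contains Euclidean convex bodies of all dimensions. By Corollary \ref{cor:char}, no learning guarantee for bounded expconcave losses holds uniformly over its compact convex subsets, even those of diameter at most one.

%------------------
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemmas \ref{lem:basic} and \ref{lem:basis}}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
$(1)$ For two points, take $\gamma(w_2)$, where $\gamma$ is a geodesic from $y_1$ to $y_2$. The general case follows by induction on $k$, as for the inductive means of \citet{Stu03}.

$(2)$ Let $(e_j)_{j\ge1}$ be dense, for the uniform norm, in the set of $[0,1]$-valued members of $\CC$. Set $\Omega:=\sum_j2^{-j}e_j^2$. Let $x,y$ be two minimizers and let $z$ be the midpoint of a geodesic joining them. We have
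\[e_j(z)^2\le\frac{e_j(x)^2+e_j(y)^2}{2}-\frac{(e_j(x)-e_j(y))^2}{4}.\]
Since $F$ is convex and $z$ cannot do better than $x$ and $y$, it follows that $e_j(x)=e_j(y)$ for all $j$. We conclude by density and rescaling.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basis}]
We may assume that $h:=h(M)$ is finite. If the claim fails, there exists $c<F(x)$ such that $\{F-c\}\cup\{f_i\}_{i\in J}$ is feasible whenever $|J|\le h$. The family $\{f_i\}_{i\in I}$ is also feasible. Hence any $h+1$ members of $\{F-c\}\cup\{f_i\}_{i\in I}$ are feasible, and so is the whole family. This contradicts the minimality of $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}
The induction on the dimension requires us to shrink both the space and the set of functions. We call \emph{system} a pair $(K,\FF)$, where $K$ is a sublevel set and $\FF\subset\CC$ contains the constants and is closed under sums, finite maxima and multiplication by nonnegative scalars. The system has dimension at most $k$ if every finite subfamily of $\FF$ that is infeasible on $K$ contains a subfamily, with at most $k+1$ members, that is infeasible on $K$. By \ref{H}, the system $(M,\CC)$ has dimension at most $h$.

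\begin{lem}
\label{lem:system}
Let $(K,\FF)$ have dimension at most $k$. Let $v\in\FF$ be such that $K':=K\cap\{v\le0\}$ is nonempty.
\begin{enumerate}
\item The system $(K',\FF)$ has dimension at most $k$.
\item Let $k\ge1$, let $o\in K$ and set $\FF':=\{f\in\FF:f(o)\le\min_{K'}f\}$. Then $(K',\FF')$ is a system of dimension at most $k-1$.
\item For $\rho\ge0$, there exists $o\in K$ such that $f(o)\le\rho k/(k+1)$ for every $f\in\FF$ with $\min_Kf\le0$ and $\max_Kf\le\rho$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:system}]
$(1)$ A family is infeasible on $K'$ if and only if it is infeasible on $K$ once $v$ is added. Extract from the enlarged family at most $k+1$ members that are infeasible on $K$, and discard $v$.

$(2)$ The closure properties of $\FF'$ follow from $\min(f+g)\ge\min f+\min g$ and $\min\max\{f,g\}\ge\max\{\min f,\min g\}$. Let $f_1,\dots,f_j\in\FF'$ be a minimal infeasible family on $K'$. We must show that $j\le k$, and we may assume that $j\ge2$. Each $f_i$ is then feasible on $K'$, so that $f_i(o)\le0$. The family $\{v,f_1,\dots,f_j\}$ is infeasible on $K$. It becomes feasible when one of the $f_i$ is removed, by minimality. It also becomes feasible when $v$ is removed, as the point $o$ shows. Hence $j+1\le k+1$.

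$(3)$ This is the Minkowski--Radon argument. Given $j\le k+1$ such functions, an equally weighted mean of their minimizers over $K$ lies in $K$, and each of the functions is at most $\rho(j-1)/j\le\rho k/(k+1)$ there. Any $k+1$ of the functions $f-\rho k/(k+1)$ are thus feasible on $K$. So is any finite number of them, and we conclude by compactness.
\end{proof}

Consider a finite rooted tree whose leaves all have the same depth, and in which each node $u$ other than the root carries a label $\phi_u\in\FF$. Let $K_u$ be the set of points of $K$ at which all the labels on the path from the root to $u$, including $\phi_u$, vanish. We say that this is a \emph{tree over $(K,\FF)$ with range $\rho$ and margin $\delta$} if
\begin{itemize}
\item $0\le\phi_u\le\rho$ on $K$ and $K_u\ne\emptyset$, for every node $u$ other than the root,
\item for every internal node $w$ and every $x\in K$, some child $u$ of $w$ has $\phi_u(x)>\delta$.
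\end{itemize}

\begin{lem}
\label{lem:tree}
Let $\lambda>0$ and let $k,r\ge0$ be integers. Over a system of dimension at most $k$, there is no tree with range $r\lambda$, margin $\lambda k(k+1)/2$ and depth $\binom{r+k}{k}$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:tree}]
We argue by induction on $k+r$, and suppose that such a tree exists over $(K,\FF)$. If $k=0$ or $r=0$, its depth is one. For $r=0$ the labels vanish on $K$. For $k=0$ they have a common zero, since each has a zero. Both cases contradict the margin condition.

Let $k,r\ge1$. The depth equals $m_1+m_2$, where
\[m_1:=\binom{r-1+k}{k}\quad\mbox{and}\quad m_2:=\binom{r+k-1}{k-1}.\]
Let $\Phi\in\FF$ be the maximum of all the labels. We distinguish two cases.\\

\noindent$\bullet$ Suppose that $K':=K\cap\{\Phi\le(r-1)\lambda\}$ meets $K_w$ for every node $w$ at depth $m_1$. Then the first $m_1$ levels form a tree over $(K',\FF)$ with range $(r-1)\lambda$ and the same margin. By Lemma \ref{lem:system}(1), this contradicts the induction hypothesis.\\

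\noindent$\bullet$ Otherwise, there is a node $w$ at depth $m_1$ such that
\begin{equation}
\label{eq:flat}
(r-1)\lambda<\Phi\le r\lambda\quad\mbox{on }K_w.
\end{equation}
Every label has a zero in $K$, so Lemma \ref{lem:system}(3) gives $o\in K$ with $(k+1)\Phi(o)\le kr\lambda$. For each strict descendant $u$ of $w$, set
\[\phi'_u:=\bigl(\phi_u+k(\Phi-r\lambda)\bigr)_+\in\FF.\]
Since $\phi_u\le\Phi$, we have $\phi'_u(o)=0$. Hence $\phi'_u$ belongs to $\FF':=\{f\in\FF:f(o)\le\min_{K_w}f\}$. The system $(K_w,\FF')$ has dimension at most $k-1$, by Lemma \ref{lem:system}(2) applied with $v$ the maximum of the labels on the path to $w$. Moreover, \eqref{eq:flat} gives
\[\phi_u-k\lambda\le\phi'_u\le\phi_u\quad\mbox{on }K_w.\]
By the upper bound, the new labels are at most $r\lambda$ on $K_w$, and those on the path from $w$ to $u$ vanish on $K_u\neq\emptyset$. By the lower bound, the margin decreases by at most $k\lambda$. The subtree rooted at $w$, with labels $\phi'_u$, is therefore a tree over $(K_w,\FF')$ with range $r\lambda$, margin $\lambda k(k-1)/2$ and depth $m_2$. This again contradicts the induction hypothesis.
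\end{proof}

The next lemma turns this bound into a finite set of strategies, along the lines of \citet{Lit88} and \citet{BenPalSha09}.

\begin{lem}
\label{lem:experts}
Let $1\le q<n$ be an integer. There exist $N\le(e(h+1)q)^h$ and a set of at most $n^{2N}$ strategies with the following property. For all $[0,1]$-valued $f_1,\dots,f_n\in\CC$ and all $x^*\in M$, one of these strategies makes predictions $y_t$, based on $f_1,\dots,f_{t-1}$, such that $f_t(y_t)\le f_t(x^*)+2/q$ in all but at most $N$ rounds.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:experts}]
Apply Lemma \ref{lem:tree} with $k=h$, $r=qh(h+1)/2$ and $\lambda=1/r$. Since trees can be truncated, every tree over $(M,\CC)$ with range $1$ and margin $1/q$ has depth less than
\[N:=\binom{r+h}{h}\le\Bigl(e\Bigl(1+\frac rh\Bigr)\Bigr)^h\le(e(h+1)q)^h.\]
For a nonempty set $V\subset M$, let $\mathrm{rk}(V)\in\{0,\dots,N-1\}$ be the largest depth of such a tree in which every $K_u$ meets $V$. Set $\mathrm{rk}(\emptyset):=-1$. We claim that, for $V\ne\emptyset$, there exists $y(V)\in M$ such that every $[0,1]$-valued $\phi\in\CC$ satisfies
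\begin{equation}
\label{eq:soa}
\phi(y(V))>1/q\quad\Longrightarrow\quad\mathrm{rk}(V\cap\{\phi=0\})<\mathrm{rk}(V).
\end{equation}
If not, $M$ is covered by the open sets $\{\phi>1/q\}$, where $\phi$ ranges over the functions that do not decrease the rank. Finitely many of them, say $\phi_1,\dots,\phi_j$, suffice. Take a root whose children are labeled $\phi_1,\dots,\phi_j$, and attach to the $i$-th child a tree of depth $\mathrm{rk}(V)$ witnessing the rank of $V\cap\{\phi_i=0\}$. This yields $\mathrm{rk}(V)\ge\mathrm{rk}(V)+1$, which is absurd.

To each sequence $(j_1,\dots,j_n)\in\{0,\dots,q\}^n$ with at most $N$ entries different from $q$, we associate the strategy
\[y_t:=y(V_t),\qquad V_1:=M,\qquad V_{t+1}:=V_t\cap\{f_t\le j_t/q\},\]
where $y(\emptyset)$ is arbitrary. There are at most $(1+nq)^N\le n^{2N}$ such sequences. Given $f_1,\dots,f_n$ and $x^*$, define $j_t$ recursively as follows. If $f_t(y_t)\le f_t(x^*)+2/q$, take $j_t=q$, so that $V_{t+1}=V_t$. Otherwise take $j_t=\lceil qf_t(x^*)\rceil$. In that case $\phi:=(f_t-j_t/q)_+$ exceeds $1/q$ at $y_t$, and the rank decreases by \eqref{eq:soa}. Since every $V_t$ contains $x^*$, this happens fewer than $N$ times.
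\end{proof}

It remains to aggregate these strategies. Lemma \ref{lem:system}(3), applied to the functions $1-g$, gives a point $o\in M$ such that $g(o)\ge1/(h+1)$ for every continuous concave $g:M\to[0,1]$ with $\max g=1$. For $\e>0$, let $\pi_\e(y)$ be a mean of $y$ and $o$ with weights proportional to $1$ and $(h+1)\e$. Every such $g$ then satisfies
\begin{equation}
\label{eq:hedge}
g(\pi_\e(y))\ge\frac{g(y)+\e}{1+(h+1)\e}.
\end{equation}
To a loss $\ell$ we associate a $[0,1]$-valued function $f_\ell\in\CC$. In the expconcave case we set $f_\ell:=1-e^{-\beta(\ell-\min\ell)}$, and in the bounded convex case $f_\ell:=\ell$.

\begin{lem}
\label{lem:agg}
Suppose given $E$ strategies such that, for all $\ell_1,\dots,\ell_n\in\mathcal L$ and all $x^*\in M$, one of them satisfies $f_{\ell_t}(y_t)\le f_{\ell_t}(x^*)+\e$ in all but at most $N$ rounds. Then there is a strategy with
\begin{align*}
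\beta R_n&\le n(h+1)\e+N\ln(1+1/\e)+\ln E&&\mbox{in the expconcave case,}\\
R_n&\le n\e+N+\sqrt{(n/2)\ln E}&&\mbox{in the bounded convex case.}
\end{align*}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:agg}]
Run exponential weights over $E$ experts, and play a mean of their predictions. The regret with respect to the best expert is at most $(\ln E)/\beta$ for $\beta$-expconcave losses, and at most $\sqrt{(n/2)\ln E}$ for convex $[0,1]$-valued losses~\citep[Proposition 3.1 and Theorem 2.2]{CesLug06}. Indeed, the proofs of these bounds use the linear structure only through Jensen's inequality, which Lemma \ref{lem:basic}(1) provides. This settles the convex case.

In the expconcave case, let the experts predict $\pi_\e(y_t)$ instead of $y_t$. With $g_t:=1-f_{\ell_t}$, inequality \eqref{eq:hedge} gives
\[\beta\bigl(\ell_t(\pi_\e(y_t))-\ell_t(x^*)\bigr)\le(h+1)\e+\ln\frac{g_t(x^*)}{g_t(y_t)+\e}.\]
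The last term never exceeds $\ln(1+1/\e)$. For the expert given by the assumption, it is nonpositive in all but at most $N$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $Q:=(n/\ln n)^{1/(h+1)}$ for statement (1) and $Q:=(n/\ln n)^{1/(h+2)}$ for statement (2). If $Q<e(h+1)$, the constant prediction $o$ suffices, since its regret is at most $n\ln(h+1)/\beta$ and $n$ respectively. Otherwise set $q:=\lfloor Q/(e(h+1))\rfloor$, so that $1\le q<n$. We apply Lemmas \ref{lem:experts} and \ref{lem:agg} with $N\le Q^h$ and $\e=2/q\le4e(h+1)/Q$.

For statement (1), we have $Q^h\ln n=n/Q$, and therefore
\[\beta R_n\le n(h+1)\e+3N\ln n\le\bigl(4e(h+1)^2+3\bigr)\frac nQ\le12(h+1)^2\frac nQ.\]
For statement (2), we have $Q^h\ln n=n/Q^2$, and therefore
\[R_n\le n\e+N+\sqrt{nN\ln n}\le\bigl(4e(h+1)+2\bigr)\frac nQ\le12(h+1)\frac nQ.\qedhere\]
\end{proof}

\subsection{Proof of Proposition \ref{pro:finite}}
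Let $q:=2n$ and consider the constraints $f_\ell\le j/q$, for $\ell\in\mathcal L$ and $j\in\{0,\dots,q-1\}$. For each feasible set of at most $h$ constraints, select a minimizer of $\Omega$ subject to them. This defines at most $(1+q|\mathcal L|)^h$ points.

Given $x^*\in M$, let $y$ minimize $\Omega$ subject to all the constraints that $x^*$ satisfies. Then $f_\ell(y)\le f_\ell(x^*)+1/q$ for every $\ell\in\mathcal L$. By Lemmas \ref{lem:basis} and \ref{lem:basic}(2), one of the selected points gives the same value as $y$ to every function of $\CC$. The result follows from Lemma \ref{lem:agg}, applied to the selected points with $N=0$ and $\e=1/q$, since $n(h+1)/q\le h$.

\subsection{Proof of Theorem \ref{thm:loo}}
Replacing $\ell_i$ by $\beta\ell_i$, we may assume that $\beta=1$ and that the losses take values in $[0,b]$, where $b:=\beta B$. Set $\varphi_s(u):=(1-e^{s-u})_+$. This function is nondecreasing in $u$ and vanishes for $u\le s$. By expconcavity, $\varphi_s(\ell_i)\in\CC$. The distribution of the thresholds is chosen so that, for all $u\in[0,b]$,
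\begin{equation}
\label{eq:unbiased}
\esp[\varphi_{S_i}(u)]=\frac1{1+b}\left(1-e^{-u}+\int_0^u(1-e^{s-u})\,\mathrm ds\right)=\frac u{1+b}.
\end{equation}
We write $X:=X_{\{1,\dots,n\}}$ and $X^i:=X_{\{1,\dots,n\}\setminus\{i\}}$, and we consider the random set
\[A:=\{i:\ell_i(X)=S_i>0\}.\]
We first bound the size of $A$, and then show that it controls the leave-one-out error.

\begin{lem}
\label{lem:count}
Almost surely, $|A|\le h$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:count}]
For fixed sets $J\subset I\subset\{1,\dots,n\}$, let $Y_{I,J}$ minimize
\[F_I:=\eta\Omega+\sum_{j\notin I}\varphi_{S_j}(\ell_j)\]
subject to $\ell_j\le S_j$ for all $j\in J$. If these constraints are infeasible, let $Y_{I,J}$ be a fixed point of $M$. For $i\in I\setminus J$, the point $Y_{I,J}$ is independent of $S_i$, and $S_i$ has no positive atom. Hence $\{\ell_i(Y_{I,J})=S_i>0\}$ is a null event.

Now $X$ belongs to the set $\{\ell_j\le S_j\mbox{ for all }j\in A\}$, on which the objective defining $X$ coincides with $F_A$. So $X$ minimizes $F_A$ over this set. By Lemma \ref{lem:basis}, there is $J\subset A$ with $|J|\le h$ such that $X$ minimizes $F_A$ subject to the constraints indexed by $J$. Lemma \ref{lem:basic}(2) then gives $\ell_i(X)=\ell_i(Y_{A,J})$ for all $i$. If $|A|>h$, there exists $i\in A\setminus J$, and one of the finitely many null events above occurs.
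\end{proof}

\begin{lem}
\label{lem:stab}
For every $i$,
\[\frac{\esp[\ell_i(X^i)]}{1+b}\le\esp[\varphi_{S_i}(\ell_i(X))]+\prob(i\in A).\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:stab}]
We work conditionally on $(S_j)_{j\ne i}$. For $s\in[0,b]$, set
\[G:=\eta\Omega+\sum_{j\ne i}\varphi_{S_j}(\ell_j)\quad\mbox{and}\quad G_s:=G+1-e^{s}e^{-\ell_i},\]
so that $G+\varphi_s(\ell_i)=\max\{G,G_s\}$. Denote by $u_0$, $v(s)$ and $u(s)$ the values of $\ell_i$ at the minimizers of $G$, $G_s$ and $\max\{G,G_s\}$ respectively. They are well defined by Lemma \ref{lem:basic}(2), and we have $\ell_i(X^i)=u_0$ and $\ell_i(X)=u(S_i)$. We use three facts.
\begin{enumerate}[label=(\alph*)]
\item The function $v$ is nonincreasing. Indeed, adding the optimality inequalities for $G_s$ and $G_{s'}$ gives $(e^{s'}-e^s)(e^{-v(s')}-e^{-v(s)})\ge0$.
\item If $v(s)\ge s$, then $u(s)=v(s)$. Indeed, $G_s\ge G$ at a minimizer of $G_s$, so this point also minimizes $\max\{G,G_s\}$.
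\item If $u(s)>s$ then $u(s)=v(s)$, and if $u(s)<s$ then $u(s)=u_0$. Indeed, $\max\{G,G_s\}$ coincides with $G_s$, respectively $G$, near its minimizer, and a local minimizer of a convex function on a geodesic space is global.
\end{enumerate}
In particular, $u(s)\ge\min\{s,u_0\}$ for all $s$. Define
\[u_1:=\sup\{s\in[0,u_0]:v(s)\ge s\},\]
where the set contains $0$. For $s<u_1$, facts (a) and (b) give $u(s)=v(s)\ge u_1$. For $s\ge u_1$, we have $u(s)\ge\min\{s,u_0\}\ge u_1$. Hence, by \eqref{eq:unbiased},
\[\esp[\varphi_{S_i}(u(S_i))]\ge\esp[\varphi_{S_i}(u_1)]=\frac{u_1}{1+b}.\]
For $u_1<s<u_0$, we have $v(s)<s<u_0$, so that (c) forces $u(s)=s$. Hence
\[\prob(i\in A)\ge\prob(u_1<S_i<u_0)=\frac{u_0-u_1}{1+b}.\]
It remains to add the last two displays and to integrate over $(S_j)_{j\ne i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loo}]
Fix $x\in M$. By definition of $X$, we have $\sum_i\varphi_{S_i}(\ell_i(X))\le\eta+\sum_i\varphi_{S_i}(\ell_i(x))$. Summing Lemma \ref{lem:stab} over $i$, and using \eqref{eq:unbiased} and Lemma \ref{lem:count}, we obtain
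\[\frac1{1+b}\sum_{i=1}^n\esp[\ell_i(X^i)]\le\eta+\frac1{1+b}\sum_{i=1}^n\ell_i(x)+h.\]
Multiplying by $(1+b)/\beta=B+1/\beta$ gives the result for the original losses.
\end{proof}

\subsection{Proof of Corollary \ref{cor:order} and Theorem \ref{thm:risk}}
\begin{proof}[Proof of Corollary \ref{cor:order}]
Let $x^*$ minimize the total loss, which does not depend on the order. Given the unordered collection of the first $t$ losses, each of them is equally likely to come last. Theorem \ref{thm:loo} therefore gives
\[\esp[\ell_t(x_t)]\le\frac1t\sum_{s=1}^t\esp[\ell_s(x^*)]+\left(B+\frac1\beta\right)\frac{h+\eta}t.\]
The first term on the right equals $\frac1n\sum_{s\le n}\ell_s(x^*)$. We conclude by summing over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
$(1)$ Apply Theorem \ref{thm:loo} to $n+1$ independent losses, bound the minimum by the value at a fixed $x$, and take expectations. By exchangeability, each of the $n+1$ leave-one-out terms has expectation $\esp[\ell(\hat x_n)]$.

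$(2)$ For $b>0$, the loss $\tilde\ell:=-\ln(1-(1-e^{-b})\ell)$ is $1$-expconcave and $[0,b]$-valued. Hoeffding's lemma and Jensen's inequality, for a Bernoulli variable with mean $\ell$, give $b\ell-b^2/8\le\tilde\ell\le b\ell$. By statement (1), the \textsc{rtl} estimator built on the losses $\tilde\ell_i$ satisfies
\[\mathcal E(\hat x_n)\le\frac{1+b}{b}\cdot\frac{h+\eta}{n+1}+\frac b8.\]
It remains to take $b=\sqrt{8(h+\eta)/(n+1)}$.

$(3)$ Let $g:=e^{-\beta(\ell-\min\ell)}$ and $\e:=1/(n+1)$. The loss $\tilde\ell:=\ln\frac{1+\e}{g+\e}$ is $1$-expconcave, with values in $[0,\ln(n+2)]$. Let $y$ be the \textsc{rtl} estimator built on these losses with $\eta=1$, and set $\hat x_n:=\pi_\e(y)$. By \eqref{eq:hedge}, for all $x\in M$,
\[\beta(\ell(\hat x_n)-\ell(x))\le(h+1)\e+\ln\frac{g(x)+\e}{g(y)+\e}=\frac{h+1}{n+1}+\tilde\ell(y)-\tilde\ell(x).\]
We conclude by taking expectations and using statement (1).
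\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
The upper bound follows by letting $\eta\to0$ in statements (1) and (2) of Theorem \ref{thm:risk}, together with the trivial bound $\mathcal E^*_n\le1$. For the lower bounds, we show that a space of Helly dimension $k$ has sublevel sets that carry approximate barycentric coordinates of a $k$-simplex.

\begin{lem}
\label{lem:simplex}
Let $k$ be an integer with $1\le k\le h(M)$, and let $\e\in(0,1)$. There exist a solid sublevel set $K$ and continuous concave functions $G_0,\dots,G_k$ such that
\begin{enumerate}
\item $G_i\ge0$ for all $i$ and $\sum_iG_i\le1$, on $K$,
\item for every probability vector $q$, some $x\in K$ satisfies $G_i(x)\ge(1-\e)q_i$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:simplex}]
There is a minimal infeasible family in $\CC$ with at least $k+1$ members. Since extra functions $G_i$ can be discarded, we may assume that it is $f_0,\dots,f_k$. For $u\in\R^{k+1}$, set
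\[\Psi(u):=\min_{x\in M}\max_i\,(f_i(x)-u_i).\]
Joining minimizers by a geodesic shows that $\Psi$ is convex. It is also nonincreasing in each coordinate and satisfies $\Psi(u+t\mathbf 1)=\Psi(u)-t$. By infeasibility, $\Psi(0)>0$. Choose a point $u$ at which $\Psi$ is differentiable and such that $\|u\|_\infty<\Psi(0)/2$. Then $\Psi(u)>\|u\|_\infty$, and $w:=-\nabla\Psi(u)$ is a probability vector.

All the entries of $w$ are positive. Indeed, let $e_j$ be the $j$-th basis vector. Since $(f_i)_{i\ne j}$ is feasible, we have for large $t$
\[\Psi(u)-tw_j\le\Psi(u+te_j)\le\|u\|_\infty<\Psi(u).\]

Replacing $f_i$ by $f_i-u_i-\Psi(u)$, we may now assume that $\Psi(0)=0$ and $\nabla\Psi(0)=-w$. For every $x\in M$, convexity gives
\[0\ge\Psi(f_0(x),\dots,f_k(x))\ge-\sum_iw_if_i(x).\]
For $\lambda>0$, define $K:=\{\max_if_i\le\lambda\}$ and $G_i:=w_i(1-f_i/\lambda)$. Then $K$ is solid and property (1) holds.

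Fix $j$ and choose a probability vector $q$ with positive entries and $q_j>1-\e$. The vector $v$ with entries $v_i:=1-q_i/w_i$ is orthogonal to $w$, so $\Psi(\lambda v)=o(\lambda)$ as $\lambda\to0$. A point $y_j$ achieving the minimum in $\Psi(\lambda v)$ thus satisfies $G_i(y_j)\ge q_i-o(1)$ for all $i$. For $\lambda$ small enough, we get $y_j\in K$ and $G_j(y_j)\ge1-\e$ for every $j$. Property (2) follows by taking means of $y_0,\dots,y_k$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Since $\mathcal L_\beta(M)\subset\mathcal L_0(M)$, the case $\beta=0$ follows by letting $\beta\to0$. It is thus enough to consider $\beta\in(0,1]$, a finite $h\ge1$, and a space $M\in\mathfrak M$ with $h(M)\ge h$.

Let $k:=\lceil h/2\rceil$, so that $2k\le h+1$. Lemma \ref{lem:simplex} provides $K\in\mathfrak M$ and $2k$ functions, which we denote by $G_1,\dots,G_{2k}$. With $\tau:=\tanh(\beta/2)$, define on $K$
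\[\rho_i:=1-\tau+2\tau\min\{1,kG_i\}\quad\mbox{and}\quad\ell^i:=\frac1\beta\ln\frac{1+\tau}{\rho_i}.\]
The functions $\rho_i$ are concave, take values in $[1-\tau,1+\tau]$ and satisfy $\sum_i\rho_i\le2k$. Since $\ln\frac{1+\tau}{1-\tau}=\beta$, we have $\ell^i\in\mathcal L_\beta(K)$.

Set $a:=\frac13\min\{1,\sqrt{k/n}\}$ and $\theta:=\min\{a,\tau\}$. For $\sigma\in\{-1,1\}^{2k}$ with $\sigma_{2j}=-\sigma_{2j-1}$ for all $j$, let $P_\sigma$ give mass $(1+a\sigma_i)/2k$ to $\ell^i$, and let $L_\sigma$ be the corresponding expected loss. Let $\rho^*_i:=1+\theta\sigma_i$. Lemma \ref{lem:simplex}(2), with $q_i=(1+\theta\sigma_i/\tau)/2k$, gives a point of $K$ at which $\rho_i\ge(1-\e)\rho^*_i$ for all $i$. Since $\sum_i(\rho_i-\rho^*_i)\le0$ on $K$, every $x\in K$ satisfies
\begin{equation}
\label{eq:assouad}
\beta\Bigl(L_\sigma(x)-\min_KL_\sigma\Bigr)\ge\ln(1-\e)+\frac1{2k}\sum_{i=1}^{2k}T_i(\rho_i(x)),
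\end{equation}
where
\[T_i(\rho):=(1+a\sigma_i)\ln\frac{\rho^*_i}\rho+\rho-\rho^*_i.\]
The function $T_i$ is convex and minimal at $1+a\sigma_i$. Its minimum over $[1-\tau,1+\tau]$ is therefore $T_i(\rho^*_i)=0$. Moreover, whenever $\sigma_i(\rho-1)\le0$,
\[T_i(\rho)\ge T_i(1)=\int_0^\theta\frac{a-s}{1+s\sigma_i}\,\mathrm ds\ge\frac{a\theta}3.\]

We finish with Assouad's method~\citep[Chapter 2]{Tsy09}. If $\sigma'$ is obtained from $\sigma$ by flipping one pair of signs, then
\[\mathrm{KL}(P_\sigma^{\otimes n},P_{\sigma'}^{\otimes n})\le\frac{na}k\ln\frac{1+a}{1-a}\le\frac{3na^2}k\le\frac13,\]
and the total variation distance is at most $1/2$ by Pinsker's inequality. Let $\sigma$ be uniformly distributed and let $\hat x$ be any estimator based on at most $n$ observations. For each $i$, the event $\sigma_i(\rho_i(\hat x)-1)\le0$ then has probability at least $1/4$. By \eqref{eq:assouad},
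\begin{equation}
\label{eq:bayes}
\esp\Bigl[L_\sigma(\hat x)-\min_KL_\sigma\Bigr]\ge\frac{a\theta}{12\beta}+\frac{\ln(1-\e)}\beta.
\end{equation}
Since $\tau\ge\beta/3$, $k\ge h/2$ and $\beta\le1$, we have
\[\frac{a\theta}\beta\ge\min\left\{\frac{a^2}\beta,\frac a3\right\}\ge\frac{r_n}{18}.\]
Letting $\e\to0$ gives $\mathcal E^*_n\ge r_n/216$.

For the regret, draw $\ell_1,\dots,\ell_n$ independently from $P_\sigma$. Then $\esp[R_n]\ge\sum_t\esp[L_\sigma(x_t)-\min_KL_\sigma]$, and \eqref{eq:bayes} applies to each $x_t$. Hence $R^*_n\ge nr_n/216$.
\end{proof}

\appendix
\section{Omitted proofs}
\subsection{Proof of Proposition \ref{pro:mcp}}
Let $k$ and $j$ be integers with $1\le k\le h(M)$ and $j\ge1$. Apply Lemma \ref{lem:simplex} with $\e=1/(5j)$. The set $K$ has nonempty interior, so $m(K)>0$. There are at least $j^k/k!$ probability vectors $q\in\R^{k+1}$ whose entries are multiples of $1/j$. For each of them, let $x_q\in K$ be the point given by Lemma \ref{lem:simplex}(2).

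The set $K^\e_{x_q}$ is contained in $K$. By concavity and nonnegativity, $G_i\ge(1-\e)^2q_i$ on this set, for all $i$. Since $\sum_iG_i\le1$, it follows that $|G_i-q_i|\le2\e$ there. As $4\e<1/j$, the sets $K^\e_{x_q}$ are pairwise disjoint, and \eqref{eq:mcp} yields
\[m(K)\ge\frac{j^k}{k!}\,c\,(5j)^{-p}\,m(K).\]
Dividing by $m(K)$ and letting $j\to\infty$, we obtain $k\le p$.

\begin{thebibliography}{99}
\small
\bibitem[Aliprantis and Border(2006)]{AliBor06} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Springer, third edition, 2006.

\bibitem[Amenta(1994)]{Ame94} N.~Amenta. Helly-type theorems and generalized linear programming. \emph{Discrete Comput. Geom.}, 12, 1994.

\bibitem[Ben-David et~al.(2009)]{BenPalSha09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Billera et~al.(2001)]{BilHolVog01} L.~J. Billera, S.~P. Holmes, and K.~Vogtmann. Geometry of the space of phylogenetic trees. \emph{Adv. in Appl. Math.}, 27, 2001.

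\bibitem[Blum and Kalai(1999)]{BluKal99} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Mach. Learn.}, 35, 1999.

\bibitem[Boukhateb et~al.(2026)]{BouBruStr26} Y.~Boukhateb, V.-E. Brunel, and A.~J. Stromme. Geometry and barycenters in large CAT$(\kappa)$ spaces. arXiv:2610.17909, 2026.

\bibitem[Bousquet et~al.(2020)]{BouHanMorZhi20} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Bridson and Haefliger(1999)]{BriHaf99} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem[Calafiore and Campi(2005)]{CalCam05} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.}, 102, 2005.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesLug06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

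\bibitem[Cover(1991)]{Cov91} T.~M. Cover. Universal portfolios. \emph{Math. Finance}, 1, 1991.

\bibitem[Garatti and Campi(2022)]{GarCam22} S.~Garatti and M.~C. Campi. Risk and complexity in scenario optimization. \emph{Math. Program.}, 191, 2022.

\bibitem[G\"artner and Welzl(2001)]{GarWel01} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25, 2001.

\bibitem[Hazan et~al.(2007)]{HazAgaKal07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69, 2007.

\bibitem[Hu et~al.(2026)]{HuQiuXu26} R.~Hu, H.~Qiu, and W.~Xu. Nearly optimal regret for decentralized online Riemannian optimization. arXiv:2612.16122, 2026.

\bibitem[Ivanov(2014)]{Iva14} S.~Ivanov. On Helly's theorem in geodesic spaces. \emph{Electron. Res. Announc. Math. Sci.}, 21, 2014. arXiv:1401.6654.

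\bibitem[Koenker and Bassett(1978)]{KoeBas78} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46, 1978.

\bibitem[Koren and Levy(2015)]{KorLev15} T.~Koren and K.~Levy. Fast rates for exp-concave empirical risk minimization. In \emph{NIPS}, 2015.

\bibitem[Le~Gouic et~al.(2023)]{GouParRigStr23} T.~Le~Gouic, Q.~Paris, P.~Rigollet, and A.~J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.}, 25, 2023.

\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.}, 2, 1988.

\bibitem[Mehta(2017)]{Meh17} N.~A. Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{AISTATS}, 2017.

\bibitem[Ohta(2007)]{Oht07} S.~Ohta. On the measure contraction property of metric measure spaces. \emph{Comment. Math. Helv.}, 82, 2007.

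\bibitem[Paris(2021)]{Par21} Q.~Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, 2021.

\bibitem[Puchkin and Zhivotovskiy(2023)]{PucZhi23} N.~Puchkin and N.~Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In \emph{COLT}, 2023.

\bibitem[Roux et~al.(2025)]{RouMarPok25} C.~Roux, D.~Mart\'inez-Rubio, and S.~Pokutta. Implicit Riemannian optimism with applications to min-max problems. In \emph{ICML}, 2025.

\bibitem[Schervish(1989)]{Sch89} M.~J. Schervish. A general method for comparing probability assessors. \emph{Ann. Statist.}, 17, 1989.

\bibitem[Shalev-Shwartz et~al.(2010)]{ShaShaSreSri10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[Sturm(2003)]{Stu03} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338, 2003.

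\bibitem[Tsybakov(2009)]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang and Shi(2026)]{WanShi26} X.~Wang and G.~Shi. Riemannian online learning. arXiv:2612.14508, 2026.
\end{thebibliography}
\end{document}
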